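\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\XX}{\bs X}
\newcommand{\xx}{\bs x}
\newcommand{\ww}{\bs w}
\newcommand{\one}{\bs 1}
\newcommand{\FFF}{\mathcal F}
\newcommand{\GGG}{\mathcal G}
\newcommand{\EEE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\GF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The number of closed-form regimes of Bernoulli distributions with equal means and of their $\Sigma$-countermonotonic subclass}
\author{Claude}
\date{Autonomous unpublished manuscript}
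\maketitle

\begin{abstract}
Two tables of closed-form expressions list the extremal points of the class of three-dimensional Bernoulli distributions with common mean $p\le 1/2$. We determine, up to a factor $e^{o(d)}$, how many tables are needed in dimension $d$. If $p$ ranges over a fixed closed interval $J$ of positive length, the number is $((\frac14+o(1))d)^d$, even when arbitrary differentiable entries are allowed. For the subclass of $\Sigma$-countermonotonic distributions it is $((\max_J p(1-p)+o(1))d)^d$. Both counts follow from a threshold on the denominator of $p$. For $p$ bounded away from $0$ and $1$, the $\Sigma$-countermonotonic table changes at every rational $p$ with denominator at most $(dp(1-p))^{d/2}e^{-o(d)}$, and at no $p$ with denominator above $(dp(1-p))^{d/2}e^{o(d)}$.
\end{abstract}

\section*{Introduction}

The probability mass functions (pmfs) of $d$-dimensional Bernoulli vectors with all means equal to $p$ form a convex polytope $\FFF_d(p)$, whose extremal points give the sharp bounds on moments and on other expected values (\citealp{FS18}). \cite{FS25} write all the extremal points of $\FFF_3(p)$ as functions of $p$, in one table for $p\le1/3$ and in a second one for $1/3<p\le1/2$. From these tables they read off the generators of the polytope $\FFF_3^\Sigma(p)$ of $\Sigma$-countermonotonic pmfs, the pmfs of minimal aggregate risk. They close with numerical evidence that the dependence on $p$ is more involved in dimension four.

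We ask how many tables are needed in dimension $d$, and whether the task becomes much smaller if one keeps only the $\Sigma$-countermonotonic pmfs. The large number of extremal points does not settle either question, because a long table may be valid on a long interval. What matters is the set of values of $p$ at which one table must give way to another. We call them \emph{critical values}.

Our main result, Theorem \ref{thm:threshold}, describes the critical values by their denominators. Put $v(p)=1/4$ for $\FFF_d(p)$ and $v(p)=p(1-p)$ for $\FFF_d^\Sigma(p)$. Every critical value is rational, with denominator at most $d^{3/2}(v(p)d+2)^{d/2}$. Conversely, for fixed $\eta,\eps\in(0,1/2)$ and large $d$, \emph{every} rational $p\in[\eta,1-\eta]$ with denominator at most $((1-\eps)v(p)d)^{d/2}$ is critical. It follows that a fixed closed interval $J$ of positive length needs $((\max_Jv+o(1))d)^d$ tables. For instance, on $[1/3,1/2]$ the single table of $\FFF^\Sigma_3(p)$ is replaced by $((\frac14+o(1))d)^d$ tables.

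Several earlier works are related to this problem. \cite{FS24,FS26} construct families of extremal points in any dimension. The critical values of $\FFF_d(p)$ are the reciprocals of the total weights of the nontrivial minimal balanced collections of cooperative game theory. The number of these collections is known asymptotically (see \citealp{BZ25}), but this does not determine which total weights occur. Binary linear systems whose solutions have denominators $d^{(1/2+o(1))d}$ go back to \cite{H94} and \cite{AV97}. The closest result we know is Theorem 5.2 in \cite{PD26}: every integer $m$ is the least common denominator of a nonnegative solution of $C\xx=\one$, with $C$ a nonsingular binary matrix of order at most $R+O(R^{0.525})$, where $R^{R/2}2^{-R}=m$. That paper credits Shitov with the corresponding result for determinants. Its theorem has a finer error term than ours, but it prescribes a single integer and leaves the column sums of $C$ free. Here we prescribe both the numerator and the denominator of $\sum_ix_i=1/p$. In the $\Sigma$-countermonotonic case we must also keep every column sum within one of $dp$, and this changes the threshold itself.

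Section \ref{sec:geo} defines tables and critical values. Section \ref{sec:mat} builds the binary matrices from which our distributions are made. The threshold is proved in Section \ref{sec:crit}, the tables are counted in Section \ref{sec:count}, and Section \ref{sec:conc} lists what remains open.

\section{Bernoulli distributions in dimension $d$}\label{sec:geo}

\subsection{Geometrical representation}

Let $d\ge2$. We write $\XX\in\FFF_d(p)$ if the pmf of $\XX=(X_1,\dots,X_d)$ belongs to $\FFF_d(p)$, and we put $S=\sum_iX_i$. The \emph{weight} of a binary vector is its number of ones, and $\mathcal X_k\subseteq\{0,1\}^d$ is the set of vectors of weight $k$.

A vector is $\Sigma$-countermonotonic if $\sum_{i\in I}X_i$ and $\sum_{i\notin I}X_i$ are countermonotonic for every $I$ (\citealp{PW15}). By Theorem 4.1 in \cite{CMMS25}, a Bernoulli vector has this property exactly when its sum is minimal in convex order within its Fr\'echet class. The minimal sum is supported on $\{\lfloor dp\rfloor,\lceil dp\rceil\}$ (see Section 5 in \citealp{FS24}). Thus the class of $\Sigma$-countermonotonic pmfs is
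\begin{equation}\label{eq:sigma}
\FFF_d^\Sigma(p)=\{f\in\FFF_d(p):\ |S-dp|<1\text{ almost surely}\}.
\end{equation}

Throughout, $\GGG$ stands for either of the families $\FFF_d$ and $\FFF_d^\Sigma$. Each $\GGG(p)$ is a slice of an \emph{ambient polytope} $\EEE$. For $\FFF_d$, this is the set of all pmfs with equal means. For $\FFF_d^\Sigma$ and $p\in[k/d,(k+1)/d]$, it is the set of pmfs with equal means supported on $\mathcal X_k\cup\mathcal X_{k+1}$. The common mean is a linear function on $\EEE$, which we call the \emph{height}. The extremal points of $\GGG(p)$ are the vertices of $\EEE$ of height $p$, together with one point on each edge that goes from a height below $p$ to a height above $p$.

\subsection{Tables and critical values}

\begin{definition}
A \emph{table} for $\GGG$ on an interval $I$ is a finite list of differentiable maps $r_i:I\to\RR^{2^d}$ such that, for each $p\in I$, the set $\{r_i(p)\}_i$ is the set of extremal points of $\GGG(p)$. For a closed interval $J\subseteq[0,1]$ of positive length, $T(\GGG,J)$ is the least number of closed intervals, each admitting a table, that cover $J$.
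\end{definition}

Two maps in a table may coincide at some $p$, as happens at $p=1/2$ in \cite{FS25}.

\begin{definition}
A number $p\in(0,1)$ is \emph{critical} for $\GGG$ if there are $\XX\in\GGG(p)$ and $\ww\in\RR^d$ such that $\ww\cdot\XX=1$ almost surely.
\end{definition}

Taking expectations gives $\sum_iw_i=1/p$, so the support of such a vector determines $p$. The values $k/d$ with $0<k<d$ are critical for both families, with $\ww=\one/k$.

\begin{proposition}\label{prop:vertex}
Let $p\in(0,1)$ and let $\EEE$ be an ambient polytope of $\GGG(p)$. The following are equivalent:
\begin{enumerate}
\item $p$ is critical for $\GGG$;
\item $p$ is the height of a vertex of $\EEE$;
\item some pmf in $\GGG(p)$ has linearly independent support.
\end{enumerate}
\end{proposition}

\begin{proof}
If $p$ is critical, the pmfs of $\EEE$ supported on $\{\xx:\ww\cdot\xx=1\}$ form a nonempty face of constant height $p$. This face has a vertex.

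Let $f$ be a vertex of height $p$, and suppose that $\sum_{\xx}g(\xx)\xx=\bs0$ for some $g\ne0$ vanishing outside the support of $f$. Since $p>0$, $g$ is not a multiple of $f$. Hence $g'=g-(\sum_{\xx}g(\xx))f$ is nonzero, and it has total mass zero and equal first moments. Then $f\pm tg'\in\EEE$ for small $t$, a contradiction.

Finally, on a linearly independent set the equations $\ww\cdot\xx=1$ have a common solution.
\end{proof}

\begin{proposition}\label{prop:tables}
$T(\GGG,J)$ equals one plus the number of critical values in the interior of $J$. The minimum is attained by tables whose entries are affine in $p$.
\end{proposition}

\begin{proof}
Let $p_0$ be critical. Then some extremal point $f$ of $\GGG(p_0)$ is supported on a hyperplane $\ww\cdot\xx=1$. Suppose that $r(p)\in\GGG(p)$ is differentiable in a neighbourhood of $p_0$, with $r(p_0)=f$. We have
\[
\sum_{\xx}r_{\xx}(p)\,(\ww\cdot\xx-1)=\frac p{p_0}-1 .
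\]
If $f(\xx)>0$, the term of $\xx$ is identically zero. If $f(\xx)=0$, then $r_{\xx}$ has a minimum at $p_0$, so $r'_{\xx}(p_0)=0$. Differentiating at $p_0$ gives $0=1/p_0$. Therefore an interval admitting a table has no critical value in its interior, which proves the lower bound.

Now let $p_1<p_2$ be consecutive in the list formed by $0$, $1$ and the critical values. Since the values $k/d$ are in the list, one ambient polytope $\EEE$ serves for all $p\in[p_1,p_2]$. It has no vertex with height in $(p_1,p_2)$. Parametrize by the height each edge that passes through these heights. These affine maps list the extremal points for $p\in(p_1,p_2)$. They also do so at the endpoints, because every vertex of height $p_1$ has an upward edge and every vertex of height $p_2$ has a downward edge.
\end{proof}

The critical values can also be seen in the number $\nu(p)$ of extremal points of $\GGG(p)$, which is the quantity that \cite{FS25} plot for $\FFF_4$.

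\begin{proposition}\label{prop:dip}
The function $\nu$ is constant near every noncritical $p_0\in(0,1)$. If $p_0\in(2/d,1-2/d)$ is critical, then $\nu(p)>\nu(p_0)$ for all $p\ne p_0$ close enough to $p_0$.
\end{proposition}

\begin{proof}
The first claim follows from the description of the slices. Let $p_0$ be critical and let $p$ be slightly larger. In an ambient polytope $\EEE$ of $\GGG(p)$ we have $\nu(p)-\nu(p_0)=\sum_f(u(f)-1)$, where $f$ runs over the vertices of height $p_0$ and $u(f)\ge1$ is the number of upward edges at $f$.

Suppose that $u(f)=1$, and let $f_1$ be the other end of that edge. The support of $f$ determines the height, so there is $\xx$ with $f(\xx)=0<f_1(\xx)$. Every point of $\EEE$ is $f$ plus a nonnegative combination of the edge directions at $f$. Hence every pmf of $\EEE$ of height above $p_0$ gives positive mass to $\xx$.

Put $j=\lfloor dp_0\rfloor+1$, so that $2\le j\le d-2$. There is a cyclic order of the coordinates in which $\xx$ is not the indicator of an arc of length $j$. The uniform pmf on these $d$ arcs belongs to $\EEE$, has height $j/d>p_0$ and gives no mass to $\xx$. This contradiction shows that $u(f)\ge2$. The case $p<p_0$ follows from the symmetry $\XX\mapsto\one-\XX$.
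\end{proof}

\section{Binary matrices with a given density}\label{sec:mat}

The supports of our distributions will contain the columns of a binary matrix of density $q$. Its determinant must be within a factor $e^{o(n)}$ of the upper bound of \cite{R56}, which is $(q(1-q)n)^{n/2}e^{o(n)}$. We need this together with control of the column sums and of the Smith normal form, so we give the whole construction.

The plan of equalizing Fourier coefficients with quadratic phases and then packing the frequencies by a hypergraph matching follows, as we recall it, the construction of Littlewood polynomials in \cite{OAI26}. The pieces are assembled as in the difference sets of \cite{M73}.

Functions on $\GF_2^N$ are regarded as random variables under the uniform law, and we write $\psi(x)=\sum_\lambda\hat\psi(\lambda)(-1)^{\lambda\cdot x}$.

\subsection{Functions with a flat spectrum}

\begin{proposition}\label{prop:flat}
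Let $0<\eps<1/4$, $q\in(2\eps,1-2\eps)$ and $\delta\in(\eps/2,\eps]$. There are integers $N,R\ge0$, bounded in terms of $\eps$ only, and $\psi:\GF_2^N\to\RR$ such that
\[
E[\psi]=0,\qquad \eps\le q+\psi\le1-\eps,\qquad q(1-q)-3\eps\le E[\psi^2]\le q(1-q),
\]
and every nonzero Fourier coefficient of $\psi$ has modulus $\delta2^{-R}$.
\end{proposition}

\begin{proof}
Run a symmetric random walk from $q$ with steps $\pm\delta$. Stop it when it leaves $(2\eps,1-2\eps)$ or at time $t_0=\lceil\eps^{-3}\rceil$, whichever comes first. Let $\tau$ be the stopping time and $q+\phi\in[\eps,1-\eps]$ the final position. Then $E[\phi]=0$ and $\delta^2E[\tau]=E[\phi^2]\le1/4$, so $\PP(\tau=t_0)\le\eps$. Therefore
\[
0\le q(1-q)-E[\phi^2]=E[(q+\phi)(1-q-\phi)]\le2\eps+\eps/4 .
\]

Let $\mathcal T$ be the set of histories, written as words in $\pm1$, after which the walk takes another step, and let $m=|\mathcal T|<2^{t_0}$. Give each $u\in\mathcal T$ its own sign $\xi_u=(-1)^{x_u}$, $x\in\GF_2^m$, and let the step after the history $u$ be $\delta\xi_u$. This realizes the walk, and
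\[
\phi(x)=\delta\sum_{u\in\mathcal T}\xi_u\prod_{i=1}^{|u|}\frac{1+u_i\,\xi_{(u_1,\dots,u_{i-1})}}2 .
\]
All the monomials in the expansion are distinct, since $u$ is the longest word occurring in the monomials of its term. So, if $A\subseteq\GF_2^m\setminus\{0\}$ is the support of $\hat\phi$, then $|\hat\phi(\lambda)|=\delta2^{-h(\lambda)}$ for $\lambda\in A$, with integers $0\le h(\lambda)<t_0$.

For $\mu\in A$ put $s_\mu=m+h(\mu)$, and choose a linear map $\pi_\mu:\GF_2^m\to\GF_{2^{s_\mu}}$ with kernel $\{0,\mu\}$. Introduce variables $y_\mu,y'_\mu\in\GF_{2^{s_\mu}}$ and define
\[
\psi(x,y,y')=\sum_{\lambda\in A}\hat\phi(\lambda)(-1)^{\lambda\cdot x}\prod_{\mu\in A}(-1)^{\Tr(\pi_\mu(\lambda)y_\mu y'_\mu)},
\]
where $\Tr$ is the trace to $\GF_2$. The exponents are linear in $\lambda$, so $\psi(\cdot,y,y')$ is a translate of $\phi$ for every $(y,y')$. Thus $\psi$ has the same law as $\phi$.

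If $c\ne0$, all Fourier coefficients of $(-1)^{\Tr(cyy')}$ on $\GF_{2^s}^2$ have modulus $2^{-s}$, as one sees by summing over $y$ first. In the term of $\lambda$, the factor $\mu=\lambda$ equals one and every other factor is of this type. So the nonzero Fourier coefficients of that term have modulus
\[
\delta2^{-h(\lambda)}\prod_{\mu\ne\lambda}2^{-s_\mu}=\delta2^{-R},\qquad R=\sum_{\mu\in A}s_\mu-m .
\]
Different terms have disjoint Fourier supports, because they involve different characters of $x$.
\end{proof}

We use Pippenger's theorem in the following form (see \citealp{PS89}). For every $k\ge2$ and $\eps>0$ there is $\gamma>0$ with this property: if a $k$-uniform hypergraph is regular of degree $\Delta\ge1$ and any two vertices lie in at most $\gamma\Delta$ common edges, then some family of disjoint edges covers all but a fraction $\eps$ of the vertices.

\begin{proposition}\label{prop:P}
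Let $0<\eta<1/2$ and $0<\eps<\eta/7$. If $n$ is large in terms of $\eta$ and $\eps$, then for every $q\in[\eta,1-\eta]$ there is an $n\times n$ matrix $P$ with entries in $[\eps,1-\eps]$, with all column sums equal to $qn$, and with at least $(1-7\eps/\eta)n$ singular values equal to $\sigma=\sqrt{(q(1-q)-3\eps)n}$.
\end{proposition}

\begin{proof}
Write $\sigma=\delta2^j$ with $j$ an integer and $\delta\in(\eps/2,\eps]$. Take $N,R,\psi$ from Proposition \ref{prop:flat} and put $K=j+R$. Then $K\to\infty$ with $n$, uniformly in $q$. Let $A\subseteq\GF_2^N\setminus\{0\}$ be the support of $\hat\psi$ and let $k=|A|\le2^N$. Parseval's identity gives $k\delta^24^{-R}=E[\psi^2]$. Since $q(1-q)\ge\eta/2$, we obtain
\begin{equation}\label{eq:size}
(1-6\eps/\eta)\,n\le\frac{\sigma^2}{E[\psi^2]}=\frac{4^K}k\le n .
\end{equation}

Consider the hypergraph on $\GF_2^K\setminus\{0\}$ whose edges are the sets $L(A)$, with $L:\GF_2^N\to\GF_2^K$ linear and injective. The group $GL_K(\GF_2)$ preserves it and is doubly transitive on the vertices. So it is regular, of some degree $\Delta$, and any two vertices lie in $\Delta(k-1)/(2^K-2)$ common edges. By Pippenger's theorem (or trivially, if $k=1$), for large $n$ there are maps $L_y$, $y\in\ZZ/M\ZZ$, such that the sets $L_y(A)$ are disjoint and $(1-\eps)2^K\le Mk\le2^K$.

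On the group $G=\GF_2^K\times\ZZ/M\ZZ$ put $F(z,y)=\psi(L_y^Tz)$, and let $C=(F(g-g'))_{g,g'\in G}$. The matrix $C$ is normal, and its eigenvalues are
\[
\sum_y\chi(y)\sum_z\psi(L_y^Tz)(-1)^{\lambda\cdot z},
\]
where $\lambda\in\GF_2^K$ and $\chi$ is a character of $\ZZ/M\ZZ$. The inner sum has modulus $2^K\delta2^{-R}=\sigma$ if $\lambda\in L_y(A)$, and it is zero otherwise. So at most one $y$ contributes, and $C$ has exactly $M^2k$ singular values equal to $\sigma$. By \eqref{eq:size}, the order of $C$ is $2^KM\le n$, and
\[
M^2k\ge(1-\eps)^2(1-6\eps/\eta)n\ge(1-7\eps/\eta)n .
\]
The rows and columns of $C$ sum to zero, because $\lambda=0$ lies in no $L_y(A)$. Pad $C$ with zeros to order $n$ and put $P=q\one\one^T+C$. Then $P^TP=q^2n\one\one^T+C^TC$ and $C\one=\bs0$, so $P$ has the required properties.
\end{proof}

\subsection{Random rounding}

\begin{proposition}\label{prop:B}
Fix $0<\eta<1/2$. For all large $n$ and every $q\in[\eta,1-\eta]$ there is a binary $n\times n$ matrix $B$ such that:
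\begin{enumerate}
\item $|\det B|\ge((1-o(1))q(1-q)n)^{n/2}$, where $o(1)\to0$ as $n\to\infty$, uniformly in $q$;
\item every column sum is within $n^{2/3}$ of $qn$;
\item at most $r=\lceil n^{2/3}\rceil$ diagonal entries of the Smith normal form of $B$ differ from $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $0<\eps<\eta/7$ and take $P$ from Proposition \ref{prop:P}. Let $\rho=(1-\theta)n$ be the number of its singular values equal to $\sigma$, so that $0\le\theta\le7\eps/\eta$. Let the $B_{ij}$ be independent Bernoulli variables with means $P_{ij}$. Their variances are at least $\eps/2$.

Expand $\det B$ in the centred variables $B_{ij}-P_{ij}$. Distinct monomials are orthogonal, and each $\rho\times\rho$ minor of $P$ is, up to sign, the coefficient of $(n-\rho)!$ monomials. By the Cauchy--Binet formula, the squares of these minors sum to at least $\sigma^{2\rho}$. Hence
\begin{equation}\label{eq:second}
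E[(\det B)^2]\ge\sigma^{2\rho}(n-\rho)!\Big(\frac\eps2\Big)^{n-\rho}
\ge\Big[n\,(q(1-q)-3\eps)\Big(\frac{\theta\eps}{2e}\Big)^{\theta}\Big]^n .
\end{equation}

Let $G_j$ be the event that the sum of the $j$-th column $B_j$ is within $n^{2/3}$ of $qn$. By Hoeffding's inequality it fails with probability at most $2e^{-2n^{1/3}}$. Given the other columns, $\det B=\bs c\cdot B_j$ for a fixed vector $\bs c$. We have $E[(\bs c\cdot B_j)^2]\ge\frac\eps2|\bs c|^2$, while always $(\bs c\cdot B_j)^2\le n|\bs c|^2$. So, for large $n$,
\[
E[(\bs c\cdot B_j)^2\,1_{G_j}]\ge(1-1/n)\,E[(\bs c\cdot B_j)^2].
\]
Applying this to one column at a time shows that the matrices with property 2 contribute at least a fraction $(1-1/n)^n\ge1/4$ of $E[(\det B)^2]$.

If $B$ is nonsingular and property 3 fails, then $B$ has rank at most $n-r$ modulo some prime $\ell\le|\det B|\le n^{n/2}$. In that case some $r$ columns lie, modulo $\ell$, in the span of the others. We bound this probability as in \cite{O88}. On a subspace of dimension at most $n-r$, some $n-r$ coordinates determine the remaining $r$. So a column falls in a given such subspace with probability at most $(1-\eps)^r$. Since $(\det B)^2\le n^n$, the matrices that violate property 3 contribute at most
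\[
n^n\cdot n^{n/2}\binom nr(1-\eps)^{r^2}=o(1)
\]
to $E[(\det B)^2]$.

Therefore, for large $n$, some $B$ with properties 2 and 3 has $(\det B)^2$ at least one fifth of the right-hand side of \eqref{eq:second}. As $\eps\to0$, the factor $(\theta\eps/2e)^\theta$ tends to one uniformly in $0\le\theta\le7\eps/\eta$. Letting $\eps$ tend to zero slowly with $n$ gives property 1.
\end{proof}

\section{Critical values}\label{sec:crit}

We now show that a matrix $B$ as above makes critical every $p\in[\eta,1-\eta]$ with denominator at most $|\det B|$, at the price of $o(n/\log n)$ further coordinates. We use two known devices: a bounded integer equation is encoded by logarithmically many binary ones, and an integer linear form is shortened by rounding it modulo a lattice. See Section 5 in \cite{PD26} and the references given there.

\subsection{Adding coordinates}

\begin{proposition}\label{prop:encode}
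Let $0<\eta<1/2$, $p\in[\eta,1-\eta]$ and $\XX\in\FFF_n(p)$. Let $Z_1,\dots,Z_R$ be integer-valued random variables on the same space, with $E[Z_j]=0$ and $|Z_j|\le2^\ell$ for an integer $\ell\ge0$. Suppose that the constant $1$ is a linear combination of $X_1,\dots,X_n,Z_1,\dots,Z_R$. Put $L=\lceil1/\eta\rceil$ and $n'=2LR(\ell+1)$.
\begin{enumerate}
\item If $d\ge n+n'$, then $p$ is critical for $\FFF_d$.
\item If $|\sum_iX_i-pn|\le\Delta$ almost surely and $d\ge n+n'+(\Delta+n'+1)/\eta$, then $p$ is critical for $\FFF_d^\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We enlarge the probability space as needed, and we use one observation repeatedly. If $N$ has values in $\{0,\dots,m\}$ and mean $pm$, then $N$ is the sum of $m$ Bernoulli variables of mean $p$: given $N$, place the ones uniformly at random.

Let $Z^{(0)}=Z_j$. For $0\le s<\ell$, let $U_s=0$ if $Z^{(s)}$ is even, and let $U_s$ be an independent fair sign otherwise. Put $Z^{(s+1)}=(Z^{(s)}-U_s)/2$, and finally $U_\ell=Z^{(\ell)}$. By induction, $Z^{(s)}$ is a centred integer variable with $|Z^{(s)}|\le2^{\ell-s}$. Thus $Z_j=\sum_{s=0}^\ell2^sU_s$, where each $U_s$ is centred and has values in $\{-1,0,1\}$.

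Take $N_s\in\{\lfloor pL\rfloor,\lceil pL\rceil\}$ with mean $pL$. Since $1\le pL\le L-1$, both $N_s$ and $N_s+U_s$ have values in $\{0,\dots,L\}$ and mean $pL$. Each is therefore a sum of $L$ Bernoulli variables of mean $p$. Append all these variables to $\XX$, for all $j$ and $s$. We obtain a vector in $\FFF_{n+n'}(p)$ such that every $Z_j$, and hence the constant $1$, is a linear combination of its coordinates. This remains true if we append further coordinates of mean $p$, which proves the first claim.

For the second claim, let $S'$ be the sum of the $n+n'$ coordinates and let $m=d-n-n'$. Take $S\in\{\lfloor dp\rfloor,\lceil dp\rceil\}$ with mean $dp$. Then $N=S-S'$ has mean $pm$, and $|N-pm|\le\Delta+n'+1\le\eta m$. So $0\le N\le m$, and $N$ is a sum of $m$ Bernoulli variables of mean $p$. Appending them gives a vector with sum $S$, which belongs to $\FFF_d^\Sigma(p)$ by \eqref{eq:sigma}.
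\end{proof}

\subsection{Prescribing the mean}

\begin{proposition}\label{prop:forms}
Let $B$ be a nonsingular binary $n\times n$ matrix with $D=|\det B|$. Suppose that at most $r$ diagonal entries of its Smith normal form differ from $1$, where $1\le r\le n$. There are vectors $\bs u_1,\dots,\bs u_r\in\{0,\dots,n\}^n$ and positive integer vectors $\xx^*\in[1,rD]^n$, $\bs t^*\in[1,D]^r$ with the following properties.
\begin{enumerate}
\item The multiples of $(\xx^*,\bs t^*)$ are exactly the real solutions $(\xx,\bs t)$ of the system formed by $B\xx=\sum_jt_j\bs u_j$ and by $r-1$ further homogeneous linear equations, whose coefficients are integers of modulus at most $n^2+1$.
\item Every integer $N\ge0$ is the value at $(\xx^*,\bs t^*)$ of a linear form whose coefficients are integers of modulus at most $n^2+N/D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $B=Q_1\operatorname{diag}(m_1,\dots,m_r,1,\dots,1)\,Q_2$, with $Q_1,Q_2$ unimodular and $m_j\ge1$. Let $\bs z_j\in(0,1]^n$ be congruent to $Q_2^{-1}\bs e_j/m_j$ modulo $\ZZ^n$, and put $\bs u_j=B\bs z_j$. Then $m_j\bs z_j$ and $\bs u_j$ are integer vectors, and $\bs u_j\in[0,n]^n$.

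Let $\bs c=(c_1,\dots,c_r)$ have integer entries $0\le c_j\le m_j$. Write $Q_2^T(\bs c,\bs0)=B^T\bs y$ with $\bs y\in\RR^n$, and put $\bs v=B^T(\bs y-\lfloor\bs y\rfloor)$. This is an integer vector in $[0,n]^n$. Since $(B^T\lfloor\bs y\rfloor)\cdot\bs z_j=\lfloor\bs y\rfloor\cdot\bs u_j$ is an integer, we have
\[
\bs v\cdot\bs z_j=c_j/m_j+k_j,\qquad k_j\in\ZZ,\quad|k_j|\le n^2 .
\]
The form $\Lambda_{\bs c}(\xx,\bs t)=\bs v\cdot\xx-\sum_jk_jt_j$ has integer coefficients of modulus at most $n^2$. The equation $B\xx=\sum_jt_j\bs u_j$ is equivalent to $\xx=\sum_jt_j\bs z_j$, and when it holds,
\begin{equation}\label{eq:Lambda}
\Lambda_{\bs c}(\xx,\bs t)=\sum_jc_jt_j/m_j .
\end{equation}

Put $t_j^*=m_1\cdots m_j$ and $\xx^*=\sum_jt^*_j\bs z_j$, and take as further equations $\Lambda_{\bs e_j}(\xx,\bs t)=t_{j-1}$ for $2\le j\le r$. By \eqref{eq:Lambda} they say that $t_j=m_jt_{j-1}$, which proves the first claim. For the second, expand $N$ in mixed radix as
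\[
N=\lfloor N/D\rfloor D+\sum_jc_j\,m_1\cdots m_{j-1},\qquad0\le c_j<m_j,
\]
and use the form $\lfloor N/D\rfloor t_r+\Lambda_{\bs c}$.
\end{proof}

\begin{proposition}\label{prop:build}
Fix $0<\eta<1/2$ and let $n$ be large in terms of $\eta$. Let $B$ be as in Proposition \ref{prop:forms}, with $r=\lceil n^{2/3}\rceil$, and let $p\in[\eta,1-\eta]$ be rational with denominator $b\le D$. On some finite probability space there are $\XX\in\FFF_n(p)$ and centred integer variables $Z_1,\dots,Z_R$ such that:
\begin{enumerate}
\item $R=O(n^{5/6}\log n)$ and $|Z_j|\le n^4$;
\item the constant $1$ is a linear combination of $X_1,\dots,X_n,Z_1,\dots,Z_R$;
\item every value of $\XX$ is a column of $B$ or has weight $pn+O(n^{5/6})$.
\end{enumerate}
The implied constants are absolute.
\end{proposition}

\begin{proof}
\emph{The atoms.} Let $g=\lceil n^{1/6}\rceil$. Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_g$, indexed modulo $g$, whose sizes differ by at most one. Put $\kappa=\lfloor pg\rfloor-1$. Then $\kappa+1\le pg<\kappa+2$, and $1\le\kappa\le g-3$ for large $n$. Let $\bs h_i$ and $\bs h_i'$ be the indicators of the unions of $\kappa$ and of $\kappa+3$ consecutive blocks starting with $I_i$. Thus
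\[
\sum_i\bs h_i=\kappa\one,\qquad\sum_i\bs h'_i=(\kappa+3)\one .
\]
Take $\bs u_j,\xx^*,\bs t^*$ from Proposition \ref{prop:forms}, and put $\ell=\lfloor\log_2n\rfloor+1$. For $0\le s<\ell$, let $\bs y_{jsi}$ be the binary vector that holds the $s$-th binary digits of the entries of $\bs u_j$ on $I_i$ and is zero elsewhere. Then $\sum_{s,i}2^s\bs y_{jsi}=\bs u_j$, and $\bs h_i-\bs y_{jsi}$ is a binary vector.

Table \ref{tab:atoms} defines a finite set $\Omega$, a map $\XX:\Omega\to\{0,1\}^n$, and a signed measure $\gamma$ on $\Omega$ that depends linearly on real parameters $(\xx,\bs t,\alpha,\beta)$. Different atoms may carry the same value of $\XX$. In the last three rows the weight of $\XX$ is $pn+O(g+n/g)$, which gives claim 3.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
Index of the atom & Value of $\XX$ & Mass\\\hline
$1\le c\le n$ & column $c$ of $B$ & $x_c$\\
$1\le j\le r,\ 0\le s<\ell,\ 1\le i\le g$ & $\bs h_i-\bs y_{jsi}$ & $2^st_j$\\
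$1\le i\le g$ & $\bs h_i$ & $\alpha$\\
$1\le i\le g$ & $\bs h'_i$ & $\beta$
\end{tabular}
\caption{The four families of atoms of $\Omega$.}\label{tab:atoms}
\end{table}

Summing over the atoms gives
\begin{equation}\label{eq:moment}
\sum_\omega\gamma(\omega)\XX(\omega)=B\xx-\sum_jt_j\bs u_j+\Big[\kappa(2^\ell-1)\sum_jt_j+\kappa\alpha+(\kappa+3)\beta\Big]\one .
\end{equation}

\emph{The probability.} At $(\xx,\bs t)=(\xx^*,\bs t^*)$, the first two families have total mass $M_0$ and first moment $M_1\one$, where
\[
M_0=\sum_cx^*_c+g(2^\ell-1)\sum_jt^*_j,\qquad M_1=\kappa(2^\ell-1)\sum_jt_j^* .
\]
These are integers, with $0\le M_1\le M_0\le3ngrD\le n^2D$ for large $n$. Since $b\le D$, there is a multiple $W$ of $b$ in $[n^3D,2n^3D]$. Define $\alpha^*$ and $\beta^*$ by
\begin{align*}
3g\alpha^*&=(\kappa+3-pg)W+gM_1-(\kappa+3)M_0,\\
3g\beta^*&=(pg-\kappa)W-gM_1+\kappa M_0 .
\end{align*}
Both right-hand sides are integers, both are at least $W-gM_0>0$, and their sum is at most $6n^3D$. Moreover,
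\[
M_0+g\alpha^*+g\beta^*=W,\qquad M_1+\kappa\alpha^*+(\kappa+3)\beta^*=pW .
\]
So the measure $\gamma^*$ with parameters $(\xx^*,\bs t^*,\alpha^*,\beta^*)$ is positive, $\gamma^*/W$ is a probability, and under this probability $\XX\in\FFF_n(p)$.

\emph{The equations.} By Proposition \ref{prop:forms} there are integer forms $\Lambda'$ and $\Lambda''$, with coefficients of modulus at most $7n^3$, whose values at $(\xx^*,\bs t^*)$ are $3g\alpha^*$ and $3g\beta^*$. Now let $\gamma\in\RR^\Omega$ be arbitrary. Read $\xx$ from the first family, $t_j$ from the atom $(j,0,1)$ of the second family, and $\alpha,\beta$ from the atoms $i=1$ of the last two. Consider the following homogeneous linear equations in $\gamma$:
\begin{enumerate}
\item[(a)] every other atom has the mass shown in Table \ref{tab:atoms};
\item[(b)] the first coordinate of $B\xx-\sum_jt_j\bs u_j$ is zero;
\item[(c)] the $r-1$ further equations of Proposition \ref{prop:forms} hold;
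\item[(d)] $3g\alpha=\Lambda'(\xx,\bs t)$ and $3g\beta=\Lambda''(\xx,\bs t)$.
\end{enumerate}
There are $R\le r\ell g+2g+r+2$ equations. Each has the form $\sum_\omega\gamma(\omega)Z_j(\omega)=0$, where $Z_j:\Omega\to\ZZ$ and $|Z_j|\le n^4$ for large $n$. The measure $\gamma^*$ satisfies all of them, so $E[Z_j]=0$. This gives claim 1.

Finally, let $\gamma$ be orthogonal in $\RR^\Omega$ to all the $Z_j$ and all the $X_i$. By (a) and \eqref{eq:moment}, the vector $B\xx-\sum_jt_j\bs u_j$ is a multiple of $\one$, and by (b) it is zero. By (c) and (d), $\gamma$ is then a multiple of $\gamma^*$. The first moment of $\gamma^*$ is $pW\one\ne\bs0$, while that of $\gamma$ is zero, so $\gamma=0$. Hence the functions $X_i$ and $Z_j$ span $\RR^\Omega$, which gives claim 2.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
Let $v(p)=1/4$ if $\GGG=\FFF_d$, and let $v(p)=p(1-p)$ if $\GGG=\FFF_d^\Sigma$.
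\begin{enumerate}
\item For every $d\ge2$, each critical value of $\GGG$ is a rational number $p=a/b$, in lowest terms, with
\[
b\le d^{3/2}\,\big(v(p)\,d+2\big)^{d/2}.
\]
\item For all $\eta,\eps\in(0,1/2)$ there is $d_0$ such that, for $d\ge d_0$, every rational number $p=a/b\in[\eta,1-\eta]$ with
\[
b\le\big((1-\eps)\,v(p)\,d\big)^{d/2}
\]
is critical for $\GGG$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Proposition \ref{prop:vertex}, some $f\in\GGG(p)$ has linearly independent support. The support omits $\bs0$, so $dp\ge1$. Complete it to a basis of binary vectors. For $\FFF_d^\Sigma$ use only vectors of weight $\lfloor dp\rfloor$ or $\lceil dp\rceil$; this is possible because $\mathcal X_k$ spans $\RR^d$ for $0<k<d$. Let $A$ have this basis as its columns. From $Af=p\one$ and $\one^Tf=1$ we obtain
\begin{equation}\label{eq:cramer}
1/p=\one^TA^{-1}\one .
\end{equation}
So $p=a/b$ is rational, $a$ divides $\det A$, and $b\le da\le d\,|\det A|$.

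Apply to the columns the linear map that multiplies $\one$ by $d^{-1/2}$ and fixes its orthogonal complement. A column of weight $s$ is sent to a vector of squared length $s^2/d^2+s(1-s/d)$. For $\FFF_d$ this is at most $1+d/4$. For $\FFF_d^\Sigma$ it is at most $2+dp(1-p)$, since $|s-dp|<1$. Hadamard's inequality gives $|\det A|\le d^{1/2}(v(p)d+2)^{d/2}$ in both cases.

2. Put $n=d-\lceil d^{6/7}\rceil$. Take $B$ from Proposition \ref{prop:B}, with $q=1/2$ for $\FFF_d$ and with $q=p$ for $\FFF_d^\Sigma$. Since $(d-n)\log d=o(d)$, for large $d$ we have
\[
|\det B|\ge\big((1-o(1))v(p)d\big)^{d/2}\ge b ,
\]
uniformly in $p$. Proposition \ref{prop:build} provides $\XX$ and $Z_1,\dots,Z_R$. They satisfy the hypotheses of Proposition \ref{prop:encode} with $\ell=\lceil4\log_2n\rceil$, so that $n'=O_\eta(n^{5/6}\log^2n)$. When $q=p$, the columns of $B$ have weight within $n^{2/3}$ of $pn$, and we may take $\Delta=O(n^{5/6})$. Both $n'$ and $\Delta$ are $o(d-n)$. Therefore Proposition \ref{prop:encode} applies for large $d$, and $p$ is critical.
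\end{proof}

\section{The number of tables}\label{sec:count}

\begin{theorem}\label{thm:count}
Let $J\subseteq[0,1]$ be a fixed closed interval of positive length. As $d\to\infty$,
\[
T(\FFF_d,J)=\Big(\big(\tfrac14+o(1)\big)d\Big)^d,\qquad
T(\FFF_d^\Sigma,J)=\Big(\big(\max_{p\in J}p(1-p)+o(1)\big)d\Big)^d .
\]
The same estimates hold for the number of points of $J$ at which the number of extremal points is discontinuous.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:tables} we must count the critical values in the interior of $J$. Let $v_J=\max_Jv$. By the first part of Theorem \ref{thm:threshold}, there are at most $d^3(v_Jd+2)^d$ of them.

Fix $\eps\in(0,1/2)$. Choose a closed interval $J'$ of positive length in the interior of $J$ on which $v\ge(1-\eps)v_J$, and put $Q=((1-\eps)^2v_Jd)^{d/2}$. By the second part of Theorem \ref{thm:threshold}, for large $d$ every rational in $J'$ with denominator at most $Q$ is critical. By the classical count of Farey fractions there are $(3/\pi^2+o(1))|J'|Q^2$ such rationals. Letting $\eps\to0$ gives the lower bound.

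The last statement follows from Proposition \ref{prop:dip}, because $J'\subseteq(2/d,1-2/d)$ for large $d$.
\end{proof}

\begin{example}
In low dimension the critical values can be listed. By \eqref{eq:cramer}, $b$ divides the nonzero binary determinant
\[
\det\begin{pmatrix}A&\one\\\one^T&0\end{pmatrix}=-\frac{\det A}a\,b .
\]
The largest binary determinants of orders four and five are $3$ and $5$. Recall also that $p\ge1/d$.

For $d=3$, the only critical value in $(0,1/2)$ is therefore $1/3$. This recovers the two tables of \cite{FS25}.

For $d=4$, the candidates in $(0,1/2)$ are $1/4$, $1/3$ and $2/5$, and all three are critical for both families. The first has the form $k/d$. For $1/3$, take the uniform pmf on $\{1100,0010,0001\}$ and $\ww=(\frac12,\frac12,1,1)$. For $2/5$, put mass $1/5$ on each of $1100,1010,0110$ and mass $2/5$ on $0001$, and take $\ww=(\frac12,\frac12,\frac12,1)$. So exactly four tables are needed on $[0,1/2]$, and the number of extremal points is constant on each of the four open intervals.
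\end{example}

\section{Conclusion and further research}\label{sec:conc}

A description of the extremal points as functions of $p$ exists in every dimension, with affine entries. On any fixed interval of positive length, however, it needs $d^{\,d}e^{O(d)}$ separate tables, and allowing differentiable entries saves none of them. Keeping only the distributions of minimal aggregate risk replaces the constant $1/4$ by the largest marginal variance on the interval.

Two questions remain open. First, our error term comes from a limiting argument and we give no rate for it. The width of the range of denominators in which critical and noncritical values coexist is therefore undetermined, beyond being a factor $e^{o(d)}$. Second, our lower bound assumes that $p$ stays away from $0$ and $1$. We do not know whether the threshold $((1+o(1))dp(1-p))^{d/2}$ for $\FFF_d^\Sigma(p)$ persists whenever $dp(1-p)\to\infty$, which would cover large portfolios of rare events.

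\end{document}
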